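\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\LARGE\bf Unsynchronized Broadcasts Govern the Complexity of\\ Near-Optimal Control of Decoupled Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite teams whose agents have decoupled, partially observed dynamics and a coupled cost in $[0,1]$, and who broadcast their entire local histories at scheduled times. Let $R$ be the largest number of consecutive rounds in which some but not all agents broadcast. We show that a strategy within $\epsilon$ of the optimal cost per stage can be computed in space $(n/\epsilon)^{O(R+1)}$, where the input length $n$ is at least the horizon. For bounded $R$, the running time is thus singly exponential rather than doubly exponential. We also prove two converses. First, for a fixed number of agents and every order of broadcasts, with suitably spaced rounds, nondeterministic computations of length $m^R$ reduce to distinguishing optimal cost $0$ from optimal cost at least $2/5$. The reduction is polynomial in $m$ and the number of rounds. In particular, approximation is NEXP-hard for two agents with a one-directional link, and for two agents who take turns. Second, with a one-directional link, a set of prescriptions that is near optimal at every reachable information state can require $2^{n^{\Omega(R)}}$ members. This bound is unconditional and matches our construction up to the constant multiplying $R$.
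\end{abstract}

\section{Introduction}

The members of a decentralized team pursue one objective with different information, and this makes planning much harder than it is for a single controller. Over a finite horizon, a centralized partially observed problem can be solved in polynomial space, hence in singly exponential time \cite{PT87}. With two agents the problem is NEXP-complete \cite{BGIZ02}, even to approximate \cite{RGR03}, and the general algorithms take doubly exponential time. A central aim of the theory of information structures is to learn when the second exponential can be removed.

The common information approach \cite{NMT13} removes it when the private information of every agent stays bounded. Dave, Venkatesh and Malikopoulos \cite{DVM21} went beyond this case with \emph{nested accessible information}, where one of two agents may accumulate private information without bound. Their dynamic program (DP) runs over beliefs about beliefs. They simplified it for decoupled dynamics and proposed to quantize it on a lattice. The number of prescriptions is exponential in the size of this lattice, which is in turn exponential in the number of states, and they asked for more efficient approximate representations of information states and prescriptions. Related DPs are known for one-sided and hierarchical sharing \cite{XDB20,PDBD24}, for periodic sharing \cite{OVLW97}, and for decoupled agents who observe their own states and choose when to communicate \cite{SKJN21}. Better complexity bounds are known under further assumptions. Decoupled agents who observe their own states and do not communicate give an NP-complete problem \cite{GZ04}. Quasi-polynomial planning is possible for certain sharing patterns under observability and strategy-independent common beliefs \cite{LZ23,LYZ26}.

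In this paper, we answer the question of \cite{DVM21} for decoupled dynamics, with no assumption on sensing or mixing. We allow any number of agents and any schedule on which agents broadcast their entire local histories. The decisive parameter is the \emph{depth} $R$ of the schedule: the longest run of rounds in which some but not all agents broadcast. The second exponential depends on $R$, and not on the horizon, the number of states or the amount of private information.

Our main contribution is a bound with two converses. We construct menus of prescriptions that lose at most $\epsilon$ per stage at every information state. Their members have names of $(2L/\epsilon)^{O(R+1)}$ bits, where $L$ is the bit length of a joint history (Theorem~\ref{thm:menu}). The DP restricted to these menus runs in space $(n/\epsilon)^{O(R+1)}$ on inputs of length $n$ (Theorem~\ref{thm:space}). Conversely, for a fixed number of agents and suitably spaced rounds, \emph{every} order of broadcasts of depth $R$ can encode nondeterministic computations of length $m^R$ with polynomial overhead and a constant gap in cost per stage (Theorem~\ref{thm:hard}). Hence the decoupled model of \cite{DVM21} is NEXP-hard to approximate. So is a team of two agents who transmit alternately, although simultaneous transmissions at the same times allow approximation in polynomial space. Finally, the exponent in the size of our menus must be linear in $R$, with no complexity assumption (Theorem~\ref{thm:lower}).

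The proofs use several known ideas. Responding optimally to a small sample of another player's behavior underlies the algorithms for bimatrix games \cite{LMM03} and for one-shot games with independent questions \cite{AIM14}. We extend this idea through many rounds by sampling future \emph{prescriptions} together with histories. The lower bound uses low-degree encodings of proofs \cite{BFL91,BFLS91} and fingerprints for checking computations in small space \cite{Lip90,Con91}. Its folding step and the analysis of that step are adapted from proximity tests for polynomial codes \cite{FRI18,BCIKS20,WHIR25}. Keeping a commitment alive by passing it between two parties goes back to relativistic cryptography \cite{Kent99}.

Section II defines the model. Section III constructs the menus, and Section IV turns them into an algorithm. Section V proves the lower bounds, and Section VI concludes.

\section{Problem Formulation}

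A team $\mathcal N=\{1,\dots,N\}$ acts at times $t=1,\dots,T$. Agent $i$ has a state $X_t^i$, an observation $Y_t^i$ and an action $U_t^i$ in finite sets $\mathcal X^i$, $\mathcal Y^i$ and $\mathcal U^i$. The dynamics are \emph{decoupled}. The state $X_1^i$ is drawn from a given law, $Y_t^i$ from a kernel given $X_t^i$, and $X_{t+1}^i$ from a kernel given $(X_t^i,U_t^i)$. All draws use independent randomness, and the kernels may vary with $t$. The agents are coupled by a cost $c_t(X_t^{1:N},U_t^{1:N})\in[0,1]$.

\begin{definition}
A \emph{schedule} consists of times $0=t_0<t_1<\dots<t_K=T$ and a \emph{pattern} of nonempty sets $D_1,\dots,D_K\subseteq\mathcal N$, with $D_K=\mathcal N$ by convention. \emph{Phase} $r$ comprises the times $t_{r-1}<t\le t_r$. It is followed by \emph{round} $r$, in which each $i\in D_r$ broadcasts its local history $H_r^i:=(Y^i_{1:t_r},U^i_{1:t_r})$ to all agents. The round is \emph{synchronized} if $D_r=\mathcal N$. The \emph{depth} $R$ is the largest number of consecutive unsynchronized rounds.
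\end{definition}

Let $A_r$ denote everything broadcast in rounds $1,\dots,r$. At a time $t$ in phase $r$, agent $i$ selects
\[
U_t^i=g_t^i(Y^i_{1:t},U^i_{1:t-1},A_{r-1}).
\]
A strategy $g=(g_t^i)$ has cost per stage
\[
\mathcal J(g):=\frac1T\,\EE^g\Big[\sum_{t=1}^T c_t(X_t^{1:N},U_t^{1:N})\Big],
\]
and $\mathcal J^*:=\min_g\mathcal J(g)$. The input lists the schedule and, for every $t$, the kernels and the cost as tables of rational numbers. We write $n$ for its length, so $n\ge T$.

\begin{problem}\label{prob}
Given the input and $\epsilon\in(0,1)$ with $1/\epsilon$ an integer, find a strategy $g$ with $\mathcal J(g)\le\mathcal J^*+\epsilon$. That is, compute $\mathcal J(g)$, and compute the action of $g$ for any given agent and memory.
\end{problem}

\begin{remark}
For $N=2$ and $D_r=\{2\}$ for all $r<K$, this is a decoupled system with nested accessible information in the sense of \cite[Sec.~IV]{DVM21}. The accessible information is $A_r$, and $R$ is the number of transmissions. Silent teams and periodic sharing of any period have $R=0$. Two agents who transmit alternately have $R=K-1$.
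\end{remark}

\section{Analysis Using Menus of Prescriptions}

\subsection{Dynamic Programming Decomposition}

The \emph{likelihood} of a local history is the probability of its observations when its actions are applied in open loop. Let $\mathcal H_r^i$ be the set of local histories of agent $i$ through time $t_r$ with positive likelihood. A joint history can be written with
\[
L:=T\sum_{i\in\mathcal N}\big\lceil\log_2(2|\mathcal Y^i||\mathcal U^i|)\big\rceil\ \ge NT
\]
bits.

\begin{definition}
A \emph{prescription} $\gamma^i$ for agent $i$ in phase $r$ assigns an action to each $(y^i_{1:t},u^i_{1:t-1})$ with $t$ in phase $r$.
\end{definition}

A strategy amounts to a rule that selects a profile $\gamma=(\gamma^1,\dots,\gamma^N)$ for each phase $r$ as a function of $A_{r-1}$. A prescription and the local dynamics define a Markov kernel from $\mathcal H_{r-1}^i$ to $\mathcal H_r^i$. We write $\mu^i\gamma^i$ for the image of a distribution $\mu^i$ under this kernel, and $\mu\gamma:=(\mu^i\gamma^i)_i$ for profiles.

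Let $\nu=(\nu^i)_i$ be a profile of distributions on the sets $\mathcal H_r^i$, and let $a=(a^i)_{i\in D_r}$ be a broadcast. Put $\nu(a):=\prod_{i\in D_r}\nu^i(a^i)$. Let $\nu|a$ be the profile in which $\nu^i$ is replaced by the point mass $\delta_{a^i}$ for each $i\in D_r$. It is defined even if $\nu(a)=0$.

For a complete joint history $h$, let $C(h)\in[0,1]$ be the expectation of $\frac1T\sum_tc_t$ when the $N$ state trajectories are drawn independently from their open-loop posteriors given $h^1,\dots,h^N$. Set $V_{K+1}(\delta_{h^1},\dots,\delta_{h^N}):=C(h)$ and
\begin{equation}\label{eq:dp}
\begin{aligned}
Q_r(\nu)&:=\sum_a\nu(a)\,V_{r+1}(\nu|a),\\
V_r(\mu)&:=\min_\gamma Q_r(\mu\gamma).
\end{aligned}
\end{equation}
The argument $\mu$ of $V_r$ is the \emph{information state} of phase $r$.

A \emph{menu} $\mathcal F_r^i$ is a nonempty list of prescriptions for agent $i$ in phase $r$. Let $\hat Q_r$ and $\hat V_r$ be defined by \eqref{eq:dp} with each minimum restricted to $\mathcal F_r:=\prod_i\mathcal F_r^i$. Note that $\hat Q_r$ involves only the menus of phases after $r$. Phase 1 has a single information state, so $V_1$ and $\hat V_1$ are numbers.

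\begin{lemma}\label{lem:dp}
We have $V_1=\mathcal J^*$. The strategy that always selects a minimizer of the restricted recursion has cost $\hat V_1$.
\end{lemma}

\begin{proof}
Under any strategy, the probability of a joint trajectory is the product of the $N$ open-loop probabilities and the indicator that the actions obey the strategy. This indicator does not involve the states. Hence $\mathcal J(g)=\EE^g[C(H_K^{1:N})]$. Also, given $H_{r-1}^{1:N}$, the local histories are extended independently by the kernels of the selected prescriptions.

Suppose that the histories $H^i_{r-1}$ are independent given $A_{r-1}$, with laws $\mu^i$. Then the $H_r^i$ are independent given $A_{r-1}$, with laws $\nu=\mu\gamma$. The broadcast equals $a$ with probability $\nu(a)$, and afterwards the histories are independent with laws $\nu|a$. Thus $\mu$ is the state of a Markov decision process with actions $\gamma$, and both claims follow by backward induction.
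\end{proof}

\subsection{Sampling the Information State}

In this subsection, fix a phase $r$ and menus for all later phases. Suppose that the members of $\mathcal F_j$ have names of $b_j$ bits. Let $\bar r$ be the first synchronized round with $\bar r\ge r$, so that $\bar r-r\le R$, and put
\begin{equation}\label{eq:B}
B_r:=(R+1)L+\sum_{r<j\le\bar r}b_j .
\end{equation}

Fix an agent $i$, and let $e\in[r,\bar r]$ be the first round from $r$ onward in which $i$ broadcasts. A \emph{scenario} is a sequence
\[
\omega=(a_r,\gamma_{r+1},a_{r+1},\dots,a_{e-1},\gamma_e)
\]
of broadcasts $a_j$ and profiles $\gamma_j\in\mathcal F_j$. It is empty if $e=r$. There are at most $2^{B_r}$ scenarios.

Let $\nu^{-i}$ be distributions for the other agents at the end of phase $r$. Applying the broadcasts and prescriptions of $\omega$ to them gives distributions $\nu^{-i}_\omega$ at the end of phase $e$. For $h\in\mathcal H_r^i$, define
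\begin{equation}\label{eq:phi}
\phi_\omega(h):=\hat Q_e\big(\delta_h\gamma^i_{r+1}\cdots\gamma^i_e,\ \nu^{-i}_\omega\big)\in[0,1].
\end{equation}

\begin{lemma}\label{lem:unroll}
For each $\nu^{-i}$ there is a finite set $\Lambda$ of distributions on scenarios such that, for all $\nu^i$,
\begin{equation}\label{eq:unroll}
\hat Q_r(\nu^i,\nu^{-i})=\min_{\lambda\in\Lambda}\sum_\omega\lambda(\omega)\langle\phi_\omega,\nu^i\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Expand the restricted recursion from round $r$ to the end of phase $e$. The result is a minimum, over rules that select each $\gamma_j\in\mathcal F_j$ from $a_r,\dots,a_{j-1}$, of the expectation of $\hat Q_e(\nu^i\gamma^i_{r+1}\cdots\gamma^i_e,\nu^{-i}_\omega)$. Agent $i$ is silent in rounds $r,\dots,e-1$. Therefore the law $\lambda$ of $\omega$ under a given rule does not depend on $\nu^i$. Since $i\in D_e$, the function $\hat Q_e$ is linear in its $i$th argument, and the quantity being averaged equals $\langle\phi_\omega,\nu^i\rangle$.
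\end{proof}

The set $\Lambda$ is very large. A union bound, however, needs to run only over the scenarios.

\begin{lemma}\label{lem:sample}
Fix $\nu$, a set $I\subseteq\mathcal N$ and $\sigma>0$. Obtain $\hat\nu$ by replacing each $\nu^i$, $i\in I$, independently by the empirical distribution of $k$ independent samples from it. Then
\[
\PP\big(|\hat Q_r(\hat\nu)-\hat Q_r(\nu)|>|I|\sigma\big)\le N2^{B_r+1}\exp(-2k\sigma^2).
\]
\end{lemma}

\begin{proof}
Replace the distributions one at a time, conditioning on the samples already drawn. By \eqref{eq:unroll}, replacing $\nu^i$ changes $\hat Q_r$ by at most $\max_\omega|\langle\phi_\omega,\hat\nu^i-\nu^i\rangle|$. By Hoeffding's inequality, this exceeds $\sigma$ with probability at most $2^{B_r}\cdot2\exp(-2k\sigma^2)$. Sum over $i\in I$.
\end{proof}

\subsection{Construction of the Menus}

We define the menus backward in $r$. Set
\[
\sigma:=\frac{\epsilon}{2KN^2},\qquad s:=\frac{L}{\sigma^2},\qquad k_r:=\frac{2B_r}{\sigma^2}.
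\]
The numbers $s$ and $k_r$ are integers. For agent $i$ and phase $r$, let $e$ be as above.

\begin{definition}
An \emph{item} consists of the names of prescriptions $\gamma^i_j\in\mathcal F^i_j$ for $r<j\le e$ and, for each agent $i'\ne i$, a list of $k_r$ histories in $\mathcal H_e^{i'}$. A \emph{sketch} is a list of $s$ items. Its \emph{score} is the function
\begin{equation}\label{eq:score}
\psi(h):=\frac1s\sum_{\text{items}}\hat Q_e\big(\delta_h\gamma^i_{r+1}\cdots\gamma^i_e,\ \hat\nu^{-i}\big)
\end{equation}
on $\mathcal H_r^i$, where $\hat\nu^{-i}$ consists of the empirical distributions of the lists in the item.
\end{definition}

A sketch poses a single-agent problem over phase $r$: minimize the expectation of $\psi(H_r^i)$. Backward induction on the tree of local histories, with ties broken in a fixed order, gives a prescription that minimizes $\langle\psi,\mu^i\gamma^i\rangle$ for all $\mu^i$ at once. The menu $\mathcal F_r^i$ lists these prescriptions, one for each sketch, and the sketch serves as the name. The definition is not circular, because $\hat Q_e$ with $e\ge r$ involves only menus of phases after $r$.

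\begin{lemma}\label{lem:loss}
For every information state $\mu$ of phase $r$ and every profile of prescriptions $\gamma$,
\[
\hat V_r(\mu)\le\hat Q_r(\mu\gamma)+2N^2\sigma .
\]
\end{lemma}

\begin{proof}
It suffices to replace one $\gamma^i$ by a member of $\mathcal F^i_r$ at a loss of $2N\sigma$, since this can be done for each agent in turn. Put $\nu=\mu\gamma$, let $\lambda$ attain the minimum in \eqref{eq:unroll} at $\nu^i$, and let $\phi:=\sum_\omega\lambda(\omega)\phi_\omega$. We show that some sketch satisfies $\|\psi-\phi\|_\infty\le N\sigma$.

Draw $s$ scenarios independently from $\lambda$. The average of their functions $\phi_\omega$ differs from $\phi$ by more than $\sigma$ at some $h$ with probability at most $2^{L+1}\exp(-2L)<1$. Fix $s$ scenarios for which this does not happen.

For each of these scenarios, draw $k_r$ samples from each distribution in $\nu^{-i}_\omega$. Apply Lemma~\ref{lem:sample} in phase $e$ to $(\delta_{h'},\nu_\omega^{-i})$ for every $h'\in\mathcal H_e^i$. Since $N\le L\le B_e\le B_r$, the total failure probability is at most $2^LN2^{B_r+1}\exp(-4B_r)<1$. Hence there are lists with
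\[
\big|\hat Q_e(\delta_{h'},\hat\nu^{-i})-\hat Q_e(\delta_{h'},\nu^{-i}_\omega)\big|\le(N-1)\sigma
\]
for all $h'$. By linearity, the same holds with any distribution in place of $\delta_{h'}$. These lists and the prescriptions of agent $i$ in $\omega$ form an item. Comparing \eqref{eq:phi} with \eqref{eq:score}, the $s$ items form a sketch with $\|\psi-\phi\|_\infty\le N\sigma$.

Let $\tilde\gamma^i$ be the prescription of this sketch. By \eqref{eq:unroll} and the optimality of $\tilde\gamma^i$ for $\psi$,
\begin{align*}
\hat Q_r(\mu^i\tilde\gamma^i,\nu^{-i})&\le\langle\phi,\mu^i\tilde\gamma^i\rangle
\le\langle\psi,\mu^i\tilde\gamma^i\rangle+N\sigma\\
&\le\langle\psi,\nu^i\rangle+N\sigma\le\hat Q_r(\nu)+2N\sigma.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:menu}
For every team of Section II with a schedule of depth $R$, the menus above satisfy
\[
V_r\le\hat V_r\le V_r+\epsilon
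\quad\text{and}\quad
b_r\le(2L/\epsilon)^{12R+14}
\]
in every phase. The first bound holds at every information state.
\end{theorem}

\begin{proof}
Restricting the minima gives $V_r\le\hat V_r$. If $\hat V_{r+1}\le V_{r+1}+x$ everywhere, then $\hat Q_r\le Q_r+x$, and Lemma~\ref{lem:loss} gives $\hat V_r\le V_r+x+2N^2\sigma$. Over $K$ phases the loss is at most $\epsilon$.

An item takes at most $B_r+Nk_rL$ bits. Hence
\[
b_r\le Ns(B_r+Nk_rL)\le PB_r,\qquad P:=3N^2L^2/\sigma^4 .
\]
By \eqref{eq:B}, $B_{\bar r}=(R+1)L\le L^2$, and $B_{j-1}=B_j+b_j\le(1+P)B_j$ for $r<j\le\bar r$. Thus $b_r\le L^2(1+P)^{R+1}$. Finally, $N\le L$ and $KN^2\le L^2$ give $1+P\le(2L/\epsilon)^{12}$.
\end{proof}

\begin{remark}
The bound on $b_r$ does not involve the state spaces. The information state can be compressed as well. Since $0\le\hat Q_r-Q_r\le\epsilon$, Lemma~\ref{lem:sample} shows that replacing every $\nu^i$ by $k_r$ samples changes the \emph{unrestricted} value $Q_r(\nu)$ by at most $2\epsilon$, with probability at least $1-2^{-B_r}$.
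\end{remark}

\section{Implementation}

A prescription is a table of exponential size. The algorithm stores only its sketch and recomputes entries when they are needed.

\begin{theorem}\label{thm:space}
For teams of Section II with a schedule of depth $R$, Problem~\ref{prob} can be solved deterministically in space $(n/\epsilon)^{O(R+1)}$, and hence in time $2^{(n/\epsilon)^{O(R+1)}}$. The implied constants are absolute.
\end{theorem}

\begin{proof}
Let $b$ bound all $b_r$, all $k_r$ and $s$. By the proof of Theorem~\ref{thm:menu}, we may take $b=(n/\epsilon)^{O(R+1)}$. By Lemma~\ref{lem:dp} and Theorem~\ref{thm:menu}, it suffices to evaluate the restricted recursion and its prescriptions in space polynomial in $n$ and $b$.

We store a distribution as a list of at most $b$ histories, standing for their empirical distribution, followed by the names of the prescriptions applied to it. This format is preserved by $\mu\mapsto\mu\gamma$ and by $\nu\mapsto\nu|a$. The probability of a given history under a stored distribution is computed from likelihoods and from evaluations of the named prescriptions. Thus $\hat Q_e$ and $\hat V_e$ can be computed at a stored profile by a depth-first search of \eqref{eq:dp}. The search has depth at most $2K$, enumerates broadcasts and names, and calls a subroutine to evaluate prescriptions.

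To evaluate a prescription of phase $r$, the subroutine performs the backward induction by a depth-first search of depth $O(T)$. At each leaf it computes the score \eqref{eq:score} by the search just described. The arguments in \eqref{eq:score}, and the searches started from them, contain only prescriptions of phases after $r$. Nested calls of the subroutine therefore have strictly increasing phases. At most $K$ of them are open at once, and each holds polynomially many histories, names and numbers.

The numbers can be kept exact. Let $\Delta$ be the product of all denominators in the input. For a local history $h^i$, let $z(h^i)\le\Delta$ be the positive integer equal to $\Delta$ times its likelihood. Start the agents from histories $h^1,\dots,h^N$ and let them act deterministically. Then the probability of an event, and the expectation of $C$ on an event, are integer multiples of $1/(T\Delta\prod_iz(h^i))$. Every value and partial sum in the searches is an average of such quantities over stored items and lists. A common denominator therefore needs one factor $z(h)$ for each stored history, besides $T$, $\Delta$ and the list lengths. It has polynomially many bits in $n$ and $b$.

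To act, an agent replays the broadcasts it has received, recomputes the first minimizing profile of names in each phase so far, and evaluates its own current prescription.
\end{proof}

\begin{remark}
Theorems~\ref{thm:menu} and~\ref{thm:space} also cover two agents with a \emph{delayed} one-directional link that is used $R$ times. End the phases of the sender when its messages leave, and those of the receiver when they arrive. The proofs use only the local kernels and $C$, so the two agents need not have the same phase boundaries.
\end{remark}

\section{Lower Bounds}

\subsection{From Games to Teams}

Fix $N$ and a pattern. A \emph{game} is a sequence of binary \emph{moves}, divided into $K$ possibly empty phases, together with a Boolean circuit that reads all moves and decides whether the team wins. Each move belongs to one agent and is either a fair coin or a declaration. Round $r$ reveals all earlier coins of the agents in $D_r$. A strategy makes each declaration a function of the earlier coins of its owner and the coins revealed so far. We require that there be an agent, the \emph{judge}, such that every move of every other agent is followed by a broadcast of its owner before phase $K$.

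\begin{lemma}\label{lem:embed}
For fixed $N$, a game can be transformed in polynomial time into a team of Section II with the same pattern and the following properties.
\begin{enumerate}
\item A strategy that wins the game surely extends to a team strategy of cost $0$.
\item Every team strategy $g$ induces a strategy for the game, and $\mathcal J(g)\ge0.49\,(1-\PP(\mathrm{win}))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Actions lie in a prime field $\F_p$, chosen below. When a bit is required, a nonzero action counts as $1$. Each move takes one time step, and an empty phase takes one idle step. An agent observes a fresh fair bit, held in its state, at each of its coin moves. It observes a constant at all other times.

The \emph{wires} of an agent are bits produced in its subsystem, beginning with its moves. A \emph{read} is a time $t$ at which the agent is meant to play a fixed linear combination $\lambda_t$ of its earlier wires. The read is \emph{faithful} if it does so. After the last move, phase $K$ continues as follows.

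\emph{Copying.} The judge declares a copy $\tilde w_j$ of each move $w_j$ of the other agents, $j=1,\dots,G$. The copies are wires of the judge.

\emph{Evaluation.} The judge evaluates the circuit, written with NAND gates, on its own moves and the copies. Each gate uses two reads of its input wires. The subsystem computes the NAND of the two bits actually played, which is a new wire. The output of the circuit is kept in the state.

Let $T_0$ be the number of steps so far. Put $H=100T_0$ and $T=T_0+2H$, and take a prime $p\in(100T,200T)$.

\emph{Comparison.} At step $x=1,\dots,H$ of this part, the judge reads $\sum_j\tilde w_jx^j$. Every other agent reads the sum of $w_jx^j$ over its own moves. The cost is $1$ if the action of the judge differs from the sum of the other actions.

\emph{Audit.} The state of agent $i$ contains a constant key $\Theta^i$, uniform on $\F_p$ and never observed. It also contains an accumulator whose final value is
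\[
\sum_{\text{reads }t}(\Theta^i)^t\,\big(U_t^i-\lambda_t(\text{wires})\big).
\]
This sum is linear in the actions and wires, with coefficients that depend only on $\Theta^i$ and the time. Each action or wire can therefore be added when it is produced and then forgotten. In each of the last $H$ steps, the cost is $1$ if the stored output says that the team lost or if some accumulator is nonzero.

All other costs are $0$. Each subsystem has $O(p^2)$ states, so the construction is polynomial. Correct copies and faithful reads give property~1.

For property~2, the observations do not depend on the keys. By induction on time, each action is a function of the coins of its owner and the revealed coins. Thus $g$ induces a strategy for the game. Fix coins on which that strategy loses. If some read is unfaithful, an accumulator is a nonzero polynomial of degree at most $T$ in its key. It is nonzero with probability at least $0.99$. If all reads are faithful and all copies are correct, the stored output says that the team lost. If all reads are faithful and a copy is wrong, then $\sum_j(\tilde w_j-w_j)x^j$ vanishes for at most $G\le H/100$ values of $x$. In each case the expected total cost is at least $0.99H\ge0.49\,T$.
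\end{proof}

\subsection{A Game for Every Pattern}

We now build a game on any $R\ge1$ consecutive unsynchronized rounds, which we number $1,\dots,R$. In each round a silent agent is committed to a polynomial, because it has declared the restriction of that polynomial to a line that no other agent knows. Each round eliminates one variable. When the committed agent must broadcast, another agent takes over the commitment.

Fix integers $M,\kappa\ge2$ and set
\[
d:=RM,\quad \eta:=\frac1{100R},\quad \zeta:=(\eta/2)^M,\quad W:=2/\zeta .
\]
Let $\F$ be the field of size $q=2^a$, where $a$ is the least number of the form $2\cdot3^j$ with
\begin{equation}\label{eq:q}
q\ge3W^2\kappa d/\eta .
\end{equation}
It is given by the irreducible polynomial $z^a+z^{a/2}+1$, and $a$ is polynomial in $M$, $R$ and $\log\kappa$. Field elements are drawn and declared as strings of $a$ bits. Let $\mathcal P_m$ be the set of polynomials over $\F$ in $m\le R$ variables with degree less than $M$ in each variable. By the Schwartz--Zippel lemma, two distinct members of $\mathcal P_m$ agree at a uniform point with probability at most $d/q$.

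Each phase has a \emph{speaker} in $D_r$ and a \emph{holder} outside $D_r$. In phase 1 they are arbitrary. If the holder of phase $r-1$ is not in $D_r$, it remains the holder, and the speaker is arbitrary. Otherwise phase $r$ is a \emph{handover}: the old holder becomes the speaker, and any agent outside $D_r$ becomes the holder. With $m=R-r+1$, phase $r$ runs as follows.

\emph{1) Commitment.} In phase 1 and at a handover, the holder draws a uniform $\rho_r\in\F^{m-1}$. Otherwise $\rho_r$ is defined by writing $\rho_{r-1}=(\xi_r,\rho_r)$. The holder declares $\ell_r\in\mathcal P_1$. If the holder is unchanged, we test that $\ell_r(\xi_r)=\ell_{r-1}(\alpha_{r-1})$.

\emph{2) Claims.} A \emph{claim} is a pair $(x,\beta)\in\F^m\times\F$, and $F\in\mathcal P_m$ \emph{satisfies} it if $F(x)=\beta$. In phase 1, the speaker produces between $1$ and $\kappa$ claims by an \emph{opening}. The opening consists of moves of the speaker and a test on them, and is specified later. In phase $r>1$, the claims are $(y_{r-1},v_{r-1})$ and, at a handover, also $(\rho_{r-1},\ell_{r-1}(\alpha_{r-1}))$.

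\emph{3) Reduction.} Let the claims be $(x_j,\beta_j)$, and fix distinct nodes $\theta_j\in\F$. Take the Lagrange interpolation curve through the points $x_j$ at the nodes $\theta_j$, and add $\prod_j(z-\theta_j)$ to its first coordinate. The resulting curve $\chi$ has degree at most $\kappa$, satisfies $\chi(\theta_j)=x_j$, and has a nonconstant first coordinate. The speaker declares a univariate polynomial $f_r$ of degree at most $\kappa d$, and we test that $f_r(\theta_j)=\beta_j$ for all $j$. The speaker then draws a uniform $z_r\in\F$, which defines
\[
(\alpha_r,y_r):=\chi(z_r)\in\F\times\F^{m-1},\qquad v_r:=f_r(z_r).
\]

The team wins if all tests pass and $\ell_R(\alpha_R)=v_R$. Every speaker broadcasts at the end of its phase, and every replaced holder becomes a speaker. The last holder can therefore serve as the judge.

\begin{lemma}\label{lem:complete}
Let $F_1\in\mathcal P_R$. Suppose that the speaker can always pass the test of the opening with claims satisfied by $F_1$. Then the team can win surely, with $\ell_1=F_1(\cdot,\rho_1)$.
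\end{lemma}

\begin{proof}
Put $F_{r+1}:=F_r(\alpha_r,\cdot)$. All agents know $\alpha_r$ after round $r$. They declare $\ell_r=F_r(\cdot,\rho_r)$ and $f_r=F_r\circ\chi$. By induction, $F_r$ satisfies the claims of phase $r$ and every test passes. Finally, $\ell_R(\alpha_R)=F_{R+1}=v_R$.
\end{proof}

To bound the winning probability of arbitrary strategies, we need an elementary form of the correlated agreement property of polynomial codes \cite{BCIKS20,WHIR25}.

\begin{lemma}\label{lem:fold}
Let $1\le m\le R$. On one probability space, let $\rho$ be uniform on $\F^{m-1}$, let $\ell\in\mathcal P_1$ be random, and let $\mathcal E$ be an event, with arbitrary dependence among them. For $F\in\mathcal P_m$ put $\mathcal E_F:=\mathcal E\cap\{F(\cdot,\rho)=\ell\}$ and $\pi(F):=\PP(\mathcal E_F)$. Let $\mathcal L:=\{F:\pi(F)\ge\zeta\}$. Then:
\begin{enumerate}
\item $|\mathcal L|<W$ and $\sum_{F\in\mathcal L}\pi(F)\le1+\eta$.
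\item For all but at most $2MW^2$ values $\alpha\in\F$, every $G\in\mathcal P_{m-1}$ satisfies
\begin{multline*}
\PP\big(\mathcal E,\ G(\rho)=\ell(\alpha)\big)\\
\le2\eta+\max\{\pi(F):F\in\mathcal L,\ F(\alpha,\cdot)=G\}.
\end{multline*}
\end{enumerate}
Here and below, the maximum of an empty set is $0$.
\end{lemma}

\begin{proof}
For $F\ne F'$, expand $F-F'$ in powers of the first variable. Some coefficient is a nonzero polynomial in the other variables, so $\PP(\mathcal E_F\cap\mathcal E_{F'})\le d/q$. By the Bonferroni inequality and \eqref{eq:q}, the weights $\pi(F)$ of any $W$ or fewer polynomials sum to at most $1+W^2d/q\le1+\eta$. Since $W\zeta=2$, part 1 follows.

Let $\mathcal E_0:=\mathcal E\setminus\bigcup_{F\in\mathcal L}\mathcal E_F$. Call $\alpha$ \emph{bad} if, for some $G_\alpha\in\mathcal P_{m-1}$, the event $\mathcal E_0\cap\{G_\alpha(\rho)=\ell(\alpha)\}$ has probability at least $\eta$. Suppose that there are $J=2M/\eta$ bad values, and let $Z$ count how many of their $J$ events occur. Then $\EE Z\ge2M$. Since $\binom zM$ is convex and nondecreasing on the nonnegative integers, $\EE\binom ZM\ge\binom{2M}M$. Hence some $M$ of the events occur together with probability at least
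\[
\tbinom{2M}{M}\big/\tbinom JM\ge(M/J)^M=\zeta .
\]
Interpolation gives $F\in\mathcal P_m$ with $F(\alpha,\cdot)=G_\alpha$ at these $M$ values. When the $M$ events occur, $F(\cdot,\rho)$ and $\ell$ agree at $M$ points and are equal. So $F\in\mathcal L$ and $\mathcal E_F$ meets $\mathcal E_0$, which is a contradiction. Thus fewer than $J\le MW^2$ values are bad.

At most $MW^2$ further values of $\alpha$ give two members of $\mathcal L$ the same restriction $F(\alpha,\cdot)$. Take any other $\alpha$ and any $G$. The part of the event $\mathcal E\cap\{G(\rho)=\ell(\alpha)\}$ inside $\mathcal E_0$ has probability less than $\eta$. Its part inside $\mathcal E_F$ forces $F(\alpha,\rho)=G(\rho)$. So the members of $\mathcal L$ with $F(\alpha,\cdot)\ne G$ contribute at most $Wd/q\le\eta$ in total. At most one member has $F(\alpha,\cdot)=G$, and it contributes at most $\pi(F)$.
\end{proof}

\begin{lemma}\label{lem:sound}
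Fix any strategy for the game. Let $\mathcal L_1$ be the list of Lemma~\ref{lem:fold} for $(\rho_1,\ell_1)$ and the sure event. Let $\mathcal C_F$ be the event that the test of the opening passes and $F$ satisfies its claims. Then
\[
\PP(\mathrm{win})\le0.04+\max_{F\in\mathcal L_1}\PP(\mathcal C_F).
\]
\end{lemma}

\begin{proof}
Let $A_r$ denote the coins revealed through round $r$. Let $\mathcal E_r$ be the event that the holder of phase $r$ has passed every test of step 1 from the time it took that role through phase $r$. Let $\mathcal S_r$ be the event that all other tests of phases $1,\dots,r$ pass.

The event $\mathcal S_r$ and the values $\alpha_r,y_r,v_r$ are determined by $A_r$. The triple $(\rho_r,\ell_r,\mathcal E_r)$ is determined by $A_{r-1}$ and the unrevealed coins of the holder, and round $r$ reveals none of these coins. The triple therefore has the same conditional law given $A_r$ as given $A_{r-1}$. Under this law $\rho_r$ is uniform, because the holder has been silent since drawing it. Define
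\[
\Psi_r:=\max_{\substack{G\in\mathcal P_{R-r}\\ G(y_r)=v_r}}\PP\big(\mathcal S_r,\ \mathcal E_r,\ G(\rho_r)=\ell_r(\alpha_r)\,\big|\,A_r\big).
\]
The members of $\mathcal P_0$ are constants, so $\EE\Psi_R=\PP(\mathrm{win})$.

Condition on $A_{r-1}$ and apply Lemma~\ref{lem:fold} to $(\rho_r,\ell_r,\mathcal E_r)$. This fixes $\pi$, $\mathcal L$ and the exceptional values of $\alpha$. The draw $z_r$ is independent of $\chi$ and $f_r$, and the first coordinate of $\chi$ takes each value at most $\kappa$ times. Hence, except with probability $(2MW^2\kappa+W\kappa d)/q\le\eta$, the value $\alpha_r$ is not exceptional, and every $F\in\mathcal L$ with $F(\chi(z_r))=f_r(z_r)$ has $F\circ\chi=f_r$. In that case, on $\mathcal S_r$, every $F\in\mathcal L$ with $F(\alpha_r,y_r)=v_r$ satisfies all claims of phase $r$.

Let $I_F$ be the indicator that $\mathcal S_r$ holds and $F$ satisfies these claims. Part 2 of Lemma~\ref{lem:fold} gives
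\begin{equation}\label{eq:step}
\EE[\Psi_r\mid A_{r-1}]\le3\eta+\EE\Big[\max_{F\in\mathcal L}\pi(F)I_F\,\Big|\,A_{r-1}\Big].
\end{equation}

\emph{Unchanged holder.} If $I_F=1$, then $\mathcal S_{r-1}$ holds and $F(y_{r-1})=v_{r-1}$. The event $\mathcal E_r\cap\{F(\cdot,\rho_r)=\ell_r\}$ implies $\mathcal E_{r-1}$ and
\[
F(\rho_{r-1})=\ell_r(\xi_r)=\ell_{r-1}(\alpha_{r-1}).
\]
Hence $\pi(F)I_F\le\Psi_{r-1}$.

\emph{Handover.} Here $\mathcal S_r\subseteq\mathcal S_{r-1}\cap\mathcal E_{r-1}$. The two claims are exactly the two conditions on the polynomial in the definition of $\Psi_{r-1}$. So $\EE[I_F\mid A_{r-1}]\le\Psi_{r-1}$ for each $F$. Bounding the maximum in \eqref{eq:step} by a sum and using part 1 of Lemma~\ref{lem:fold}, its last term is at most $(1+\eta)\Psi_{r-1}$.

\emph{Phase 1.} In the same way, the last term is at most $(1+\eta)\max_{F\in\mathcal L_1}\PP(\mathcal C_F)$.

Each phase thus adds at most $4\eta$, and $4R\eta=0.04$.
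\end{proof}

\subsection{Computational Hardness}

We use the following form of the theorem on probabilistically checkable proofs \cite{BFLS91,BV14}. For every nondeterministic Turing machine $\mathsf M$ there are an integer $c_0$ and a randomized verifier with these properties. Given a word $w$ and a time bound $\tau\ge|w|\ge2$, the verifier runs in time polynomial in $|w|$ and $\log\tau$, and reads nonadaptively from a binary proof of length $\tau^{c_0}$. If $\mathsf M$ accepts $w$ within $\tau$ steps, some proof is accepted surely. Otherwise every proof is accepted with probability at most $0.01$.

\begin{theorem}\label{thm:hard}
Fix $N\ge2$ and a nondeterministic Turing machine $\mathsf M$. Given a word $w$ with $|w|\ge2$ and any pattern $D_1,\dots,D_K$ of depth $R\ge1$, one can construct, in time polynomial in $|w|$ and $K$, a team of Section II with this pattern such that
\begin{itemize}
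\item $\mathcal J^*=0$ if $\mathsf M$ accepts $w$ within $|w|^R$ steps, and
\item $\mathcal J^*\ge2/5$ otherwise.
\end{itemize}
The construction chooses the lengths of the phases. The degree of the polynomial does not depend on $R$.
\end{theorem}

\begin{proof}
Take $\tau=|w|^R$ and $M=|w|^{c_0}$, and let $\kappa\ge2$ bound the number of queries, which we may assume is at least one. Identify the $M^R$ positions of a proof with a grid $I^R$, where $I\subset\F$ has $M$ elements. Play the game on a longest run of unsynchronized rounds and leave the other phases empty. In the opening, the speaker draws the coins of the verifier and declares a bit for each queried position. The test is that the verifier accepts these bits, and the claims are the pairs of positions and bits. This game has size polynomial in $|w|$ and $K$. Apply Lemma~\ref{lem:embed}.

If $\mathsf M$ accepts in time, extend a correct proof from $I^R$ to a polynomial $F_1\in\mathcal P_R$. Lemma~\ref{lem:complete} gives $\mathcal J^*=0$.

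Otherwise, any $F\in\mathcal P_R$ defines a proof by its values on $I^R$, with values outside $\{0,1\}$ read as $0$. On $\mathcal C_F$ the verifier accepts this proof, so $\PP(\mathcal C_F)\le0.01$. Lemma~\ref{lem:sound} gives $\PP(\mathrm{win})\le0.05$, and so $\mathcal J^*\ge0.49\cdot0.95>2/5$.
\end{proof}

\begin{corollary}\label{cor:nexp}
For two agents with decoupled dynamics, it is NEXP-hard to distinguish $\mathcal J^*=0$ from $\mathcal J^*\ge2/5$ in each of the following cases:
\begin{enumerate}
\item the agents transmit alternately at times given in the input;
\item agent 2 sends its history to agent 1 at every step, with any fixed delay, and agent 1 never transmits.
\end{enumerate}
\end{corollary}

\begin{proof}
For a machine with running time $2^{|w|^c}$, take $R=|w|^c$ in Theorem~\ref{thm:hard}. The alternating pattern gives case 1.

For case 2, use $D_r=\{2\}$, so that agent 1 is always the holder. Within each phase of the game, agent 1 finishes its moves before agent 2 draws any coin. Transmitting at every step therefore gives agent 1 no additional coin before a declaration, and every team strategy still induces a strategy for the game. Idle steps at the end of each phase let delayed messages arrive in time.
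\end{proof}

\begin{remark}
An algorithm for Problem~\ref{prob} with $\epsilon=1/3$ and running time $2^{n^{o(R)}}$ would decide nondeterministic computations of length $|w|^R$, for $R\le|w|$, in time $2^{|w|^{o(R)}}$. In this conditional sense, the exponent in Theorem~\ref{thm:space} is optimal up to a constant factor. For bounded $R$, approximation is still PSPACE-hard: apply Lemma~\ref{lem:embed} to a public-coin interactive proof \cite{Sha92} played by the judge alone.
\end{remark}

\subsection{An Unconditional Bound on Menus}

Call a set $\mathcal F$ of prescription profiles for phase $r$ \emph{$\epsilon$-sufficient} if
\[
\min_{\gamma\in\mathcal F}Q_r(\mu\gamma)\le V_r(\mu)+\epsilon
\]
at every information state $\mu$ that is reachable under some strategy. Since $Q_r\le\hat Q_r$, Theorem~\ref{thm:menu} provides such sets with at most $2^{(2L/\epsilon)^{12R+14}}$ members.

\begin{theorem}\label{thm:lower}
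For all $M\ge2$ and $R\ge1$ there is a two-agent team of Section II, with $R+1$ transmissions from agent 2 to agent 1 and input length $n\le(MR)^{O(1)}$, for which every $1/5$-sufficient set for phase 2 has at least $2^{M^R}$ members. For $M\ge R$, this is $2^{n^{\Omega(R)}}$.
\end{theorem}

\begin{proof}
Use the game with $D_r=\{2\}$ and $\kappa=2$. In the opening, agent 2 draws a uniform $x\in\F^R$ and declares $\beta\in\F$. The claim is $(x,\beta)$, and there is no test. Move the first commitment $(\rho_1,\ell_1)$ of agent 1 into an additional initial phase, in which agent 2 has no moves and after which agent 2 transmits. This does not change the strategies of the game. Apply Lemma~\ref{lem:embed}. The opening now lies in phase 2.

For $F\in\mathcal P_R$, let $\mu_F$ be the information state of phase 2 that is reached, with probability one, when agent 1 declares $\ell_1=F(\cdot,\rho_1)$ and all other actions in the initial phase are $0$. By Lemma~\ref{lem:complete}, $V_2(\mu_F)=0$.

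Suppose that $Q_2(\mu_F\gamma)\le1/5$. Then some strategy reaches $\mu_F$, uses $\gamma$ in phase 2, and has cost at most $1/5$. By Lemma~\ref{lem:embed}, it wins with probability more than $0.59$. For this strategy $\mathcal L_1=\{F\}$, because any other polynomial has weight at most $d/q<\zeta$. Lemma~\ref{lem:sound} gives $\PP(\beta=F(x))>0.55$.

The history of agent 2 in the initial phase is the same for all $F$, so $\gamma$ alone determines $\beta$ as a function of $x$. Two distinct polynomials agree on a fraction at most $d/q<0.1$ of $\F^R$. They cannot both agree with this function on a fraction above $0.55$. Each $\gamma$ therefore serves at most one $F$, and $|\mathcal P_R|=q^{M^R}\ge2^{M^R}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} also limits quantized DPs. Suppose that the reachable information states are partitioned into cells, and that each cell is assigned one prescription profile that is $1/5$-optimal throughout the cell. Then at least $2^{M^R}$ cells are needed, however they are chosen.
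\end{remark}

\section{Conclusions}

For decoupled agents who broadcast their entire histories on a schedule, we showed that the second exponential in near-optimal planning is governed by the longest run $R$ of unsynchronized rounds. Prescriptions can be named with $(2L/\epsilon)^{O(R+1)}$ bits, and the resulting DP runs in space $(n/\epsilon)^{O(R+1)}$. An exponent linear in $R$ is necessary for the size of the menus, and our reduction gives a corresponding computational lower bound for every pattern. Thus, synchronizing after a bounded number of rounds keeps approximate planning in polynomial space, however long the phases are. Decoupled dynamics and nested information alone leave it NEXP-hard. We have not determined the best constant multiplying $R$, and our algorithm is not meant to be practical as stated. Extensions to event-triggered broadcasts and to weakly coupled dynamics remain open.

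\end{document}
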